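\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{restated}{Theorem 1}

\newcommand{\R}{\mathbb{R}}
\newcommand{\SO}{\mathrm{SO}}
\newcommand{\Gauss}{\mathcal{N}(\mathbf{0},\mathbf{I})}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cO}{\mathcal{O}}

\title{Gaussianization by Rounding and Sliding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Gaussianization flow alternates rotations with coordinatewise maps built from
mixtures of logistic distributions. The universality theorem of Meng, Song, Song and
Ermon says that one infinite sequence of such layers drives the data to a standard
normal, provided that the data density is bounded away from zero on a compact support.
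We give a short, elementary proof. We round the data to finitely many points and slide
these points along straight lines to Gaussian positions. In a generic frame, a short
slide preserves the order of the points in every coordinate, so a single layer can
carry it out. The proof uses no entropy, kernel density estimation or projection
pursuit. It applies to every distribution without atoms, which is the largest class
possible.
\end{abstract}

\section{INTRODUCTION}

Normalizing flows model a distribution through an invertible map that sends it to a
standard normal. Their layers must be simple enough to invert, so it is natural to ask
whether stacking them can handle every distribution. For \emph{Gaussianization flows},
whose layers are rotations and coordinatewise monotone maps of a particular parametric
form, the answer is given by Theorem~1 of \citet{meng2020}.

The only earlier proof of that theorem known to us is the original one. It adapts the
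relative entropy argument of \citet{chen2001}, which goes back to projection pursuit
\citep{huber1985}. Related arguments treat random rotations
\citep{pitie2007,laparra2011}, but they use exact marginal Gaussianization in place of
the parametric layers. More recent analyses give rates when the input is itself
Gaussian \citep{draxler2023,thurin2026}.

We take a geometric route, drawing on work on neural differential equations.
Contracting grid cells and then steering finitely many points is the strategy of
\citet{li2019} and \citet{ruizbalet2021}. Passing from local to global control of the
points by connectedness is standard in control theory; see \citet{cheng2023}.
Deducing distributional universality from the approximation of a transport map is also
well established \citep{huang2018,teshima2020,alvarez2026}, and \citet{huang2018}
approximate step functions by sigmoid mixtures, as we do. These results concern other
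architectures, and they supply a separate network for each accuracy. The theorem of
\citet{meng2020} asks for one infinite network whose truncations converge.

Two observations make these ideas into a short proof of that theorem. First, monotone
step functions can do both the contracting and the steering, and they are pointwise
limits of the actual layers. Second, steering along straight lines keeps all
intermediate outputs close to the target, so successive improvements can be
concatenated. Beyond basic probability, the only result we quote is Lusin's theorem.

\section{BACKGROUND}

\subsection{Gaussianization Flows}

Write $\Phi$ for the standard normal CDF and $\sigma(x)=1/(1+e^{-x})$. A \emph{kernel
map} is a function
\begin{equation}\label{eq:kernel}
  \psi(x)=\Phi^{-1}\Bigg(\frac1K\sum_{j=1}^K\sigma\Big(\frac{x-\mu_j}{h_j}\Big)\Bigg),
  \qquad K\ge1,\quad \mu_j\in\R,\quad h_j>0 .
\end{equation}
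It is an increasing homeomorphism of $\R$. A \emph{kernel layer}
$\Psi:\R^D\to\R^D$, also called a marginal Gaussianization layer, applies a kernel map
to each coordinate. The parameters may depend on the coordinate; by repeating terms,
$K$ can be made the same in all of them. Given kernel layers $\Psi_k$ and rotations
$R_k\in\SO(D)$, the flow of depth $k$ is
\begin{equation}\label{eq:flow}
  T_k=\Psi_k\circ R_k\circ\cdots\circ\Psi_1\circ R_1 .
\end{equation}

\subsection{The Entropy Argument}

\citet{meng2020} assume that $X$ has a continuous distribution with compact support, on
which its density is at least some $\delta>0$. They conclude that $T_k(X)$ converges in
distribution to $\Gauss$ for a suitable sequence of layers.

Their argument starts from the uniform consistency of kernel density estimates
\citep{parzen1962}. Lower bounds on the marginal densities at each depth turn this into
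approximation in KL divergence. They then split the divergence from $\Gauss$ into a
dependence term and marginal terms, and choose each rotation to minimize the dependence.
This forces all one-dimensional projections toward the normal law, and a lemma of
\citet{chen2001} gives weak convergence. The lower bounds are a delicate point, since
marginals need not inherit them: for the uniform law on a disk, each marginal density
vanishes at the ends of its support. Our proof needs none of these steps.

\subsection{Convergence in Probability}\label{sec:prob}

For random vectors on one probability space, identified when almost surely equal, put
\[
  \rho(V,W)=\mathbb{E}\min\{|V-W|,1\},
\]
where $|\cdot|$ is the Euclidean norm. This is a metric for convergence in probability.
In particular, pointwise convergence implies convergence in $\rho$, and
$V\mapsto M(V)$ is $\rho$-continuous whenever $M$ is continuous. We use Lusin's theorem
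in the following form \citep[Theorem~2.24, applied to each coordinate]{rudin1987}: for a
random vector $Y$, a Borel map $f:\R^D\to\R^D$ and $\epsilon>0$, there is a continuous
$g:\R^D\to\R^D$ with $\Pr[g(Y)\ne f(Y)]<\epsilon$.

\section{METHOD}

We fix a function $Z$ of $X$ whose law is $\Gauss$, and move $X$ toward $Z$ in the
metric $\rho$. There are two obstacles:
\begin{itemize}
  \item a kernel layer can never change the order of two points in a coordinate;
  \item the output must be close to normal at every large depth, so we cannot make long
  detours on the way to a better approximation.
\end{itemize}

\subsection{Building Moves from Staircases}

A \emph{staircase} is a nondecreasing, right-continuous function $\R\to\R$ with finitely
many values. A \emph{move} in the frame $Q\in\SO(D)$ is a map
\[
  x\mapsto Q^{\top}\Psi(Qx),\qquad
  \Psi(y)=\big(\psi_1(y^{(1)}),\dots,\psi_D(y^{(D)})\big).
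\]
The updates of \citet{pitie2007} have this shape. We speak of a \emph{kernel move} if all
$\psi_d$ are kernel maps, and of a \emph{staircase move} if all are staircases.

Staircase moves can do two things. They can \emph{round}: let $[x]_N$ be obtained by
clipping each coordinate of $x$ to $[-N,N]$ and rounding it down to a multiple of $1/N$.
This is a staircase move, and $[x]_N\to x$ as $N\to\infty$. They can also \emph{slide}
finitely many points a short distance, each in its own direction, if the frame is chosen
so that no two points share a coordinate. Changing the frame between slides removes the
first obstacle. Sliding straight toward the target removes the second.

\subsection{Gaussianization Flows are Universal for Atomless Distributions}

Kernel moves imitate rounding and sliding as accurately as we like
(Lemmas~\ref{lem:limit} and~\ref{lem:local}). Finitely many of them can therefore bring
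the data arbitrarily close to $Z$ without leaving a given open ball around $Z$ that
contains the starting point (Lemma~\ref{lem:improve}). Unlike true rounding, kernel moves
are invertible. Hence $Z$ is still a function of the output, and the procedure can be
repeated. Appendix~\ref{app:proofs} contains the complete argument.

\begin{theorem}\label{thm:main}
Let $X$ be a random vector in $\R^D$ with $\Pr[X=x]=0$ for every $x$. There are kernel
layers $\Psi_1,\Psi_2,\dots$ and rotations $R_1,R_2,\dots\in\SO(D)$ whose flows
\eqref{eq:flow} satisfy $T_k(X)\xrightarrow{d}\Gauss$ as $k\to\infty$.
\end{theorem}

A distribution with a density has no atoms, so this contains the theorem of
\citet{meng2020}. The hypothesis is also necessary. If $X$ has an atom of mass $m>0$, the
CDF of the first coordinate of every $T_k(X)$ has a jump of size at least $m$, whereas
weak convergence would force these CDFs to converge uniformly to $\Phi$.

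\section{CONCLUSION}

The universality of Gaussianization flows comes down to the fact that a small motion of
finitely many points preserves their coordinate orders in a generic frame. This gives a
short proof with no assumption of a density, compact support or finite moments. Like the
original theorem, the result asserts the existence of layers and convergence in
distribution. It gives no bound on depth or width, and makes no claim about the layers
found by training.

\appendix
\section{PROOFS}\label{app:proofs}

\subsection{Kernel Moves can Round and Slide}

\begin{lemma}[Staircases are limits]\label{lem:limit}
Every staircase move is a pointwise limit of kernel moves.
\end{lemma}

\begin{proof}
It suffices to treat one staircase $s$. The function $\Phi\circ s$ is a finite convex
combination of the constants $0$ and $1$ and of indicators $\mathbf 1\{x\ge\mu\}$. As
$n\to\infty$, these are the pointwise limits of $\sigma(x-n)$, $\sigma(x+n)$ and
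$\sigma(n^2(x-\mu)+n)$, respectively. Approximate the weights by rational ones and repeat
terms to make the weights equal. Applying $\Phi^{-1}$, which is continuous on $(0,1)$,
gives maps of the form \eqref{eq:kernel} that converge pointwise to $s$.
\end{proof}

\begin{lemma}[Short slides]\label{lem:local}
Let $c_1,\dots,c_n\in\R^D$ be distinct. There is $\eta>0$ such that, whenever $x_j$ and
$y_j$ lie within $\eta$ of $c_j$ for all $j$, some staircase move sends each $x_j$ to
$y_j$.
\end{lemma}

\begin{proof}
Choose $Q\in\SO(D)$ so that no vector $Q(c_i-c_j)$ with $i\ne j$ has a zero coordinate. A
uniformly random rotation does this almost surely. For small $\eta$, the lists $(Qx_j)_j$
and $(Qy_j)_j$ then have the same strict order in each coordinate. So in each coordinate
a staircase takes the first list to the second.
\end{proof}

\begin{lemma}[Improvement without detours]\label{lem:improve}
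Let $D\ge2$, let $Y,Z$ be random vectors in $\R^D$ with $Z$ a Borel function of $Y$, and
suppose that $\rho(Y,Z)<r$. For every $\epsilon>0$ there are kernel moves
$M_1,\dots,M_m$, $m\ge1$, such that $\rho(M_k\circ\cdots\circ M_1(Y),Z)$ is less than $r$
for all $k\le m$ and less than $\epsilon$ for $k=m$.
\end{lemma}

\begin{proof}
Decrease $\epsilon$ so that $\rho(Y,Z)<r-\epsilon$, and let $\cB=\{V:\rho(V,Z)<r\}$. Call
a random vector \emph{reachable} if it is obtained from $Y$ by one or more kernel moves,
with the result of each move lying in $\cB$. Let $\cC$ be the $\rho$-closure of the set of
reachable vectors. It suffices to find an element of $\cC$ at distance less than
$\epsilon$ from $Z$. For every staircase move $S$,
\begin{equation}\label{eq:closed}
  V\in\cC\cup\{Y\}\ \text{ and }\ S(V)\in\cB
  \quad\Longrightarrow\quad S(V)\in\cC .
\end{equation}
Indeed, let $\cO\subset\cB$ be an open neighborhood of $S(V)$. Lemma~\ref{lem:limit}
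gives a kernel move $M$ with $M(V)\in\cO$. By continuity, $M(V')\in\cO$ for all $V'$
close enough to $V$. One such $V'$ is reachable or equal to $Y$, and then $M(V')$ is a
reachable element of $\cO$.

\emph{Round.} By Lusin's theorem, there is a continuous $g$ with
$\rho(g(Y),Z)<\epsilon$. For large $N$, the vector $V_0=[Y]_N$ therefore satisfies
\[
  \rho(V_0,Z)<r-\epsilon,\qquad \rho(g(V_0),Z)<\epsilon .
\]
By \eqref{eq:closed}, $V_0\in\cC$. Let $a_1,\dots,a_n$ be its distinct values.

\emph{Slide.} Choose points $b_j$ near $g(a_j)$ such that $b_i-b_j$ is not a scalar
multiple of $a_i-a_j$ for any $i\ne j$. Since $D\ge2$, this excludes only finitely many
proper subspaces of $(\R^D)^n$, so the $b_j$ can be as near to $g(a_j)$ as we wish. For
each $t\in[0,1]$, the points $c_j(t)=(1-t)a_j+tb_j$ are then distinct. Define
$V_t=c_j(t)$ on the event $\{V_0=a_j\}$, taking the $b_j$ near enough that
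$\rho(V_1,Z)<\epsilon$. As $|V_t-Z|\le|V_0-Z|+|V_1-Z|$, every $V_t$ lies in $\cB$.

By Lemma~\ref{lem:local}, each $t$ has a neighborhood in $[0,1]$ such that, for any
$u,u'$ in it, a staircase move sends $V_u$ to $V_{u'}$. By \eqref{eq:closed}, the function
$t\mapsto\mathbf 1\{V_t\in\cC\}$ is locally constant on $[0,1]$, hence constant. Thus
$V_1\in\cC$, as required.
\end{proof}

\subsection{Gaussianization Flows are Universal for Atomless Distributions}

\begin{restated}
Let $X$ be a random vector in $\R^D$ with $\Pr[X=x]=0$ for every $x$. There are kernel
layers $\Psi_1,\Psi_2,\dots$ and rotations $R_1,R_2,\dots\in\SO(D)$ whose flows
\eqref{eq:flow} satisfy $T_k(X)\xrightarrow{d}\Gauss$ as $k\to\infty$.
\end{restated}

\begin{proof}
\emph{The target.} Let $W$ be a real Borel function of $X$ whose CDF $F$ is continuous.
If $X$ has a density or $D=1$, take its first coordinate. In general, apply a Borel
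injection $\R^D\to\R$, such as interleaving the digits of
$\sigma(x^{(1)}),\dots,\sigma(x^{(D)})$. Then $F(W)$ is uniform on $(0,1)$. Dealing its
binary digits in turn into $D$ sequences gives independent uniform variables
$U_1,\dots,U_D$. So $Z=(\Phi^{-1}(U_1),\dots,\Phi^{-1}(U_D))$ is a Borel function of $X$
with law $\Gauss$.

\emph{The moves.} Put $Y_0=X$. We choose kernel moves $M_k$ such that
$Y_k=M_k(Y_{k-1})$ satisfies $\rho(Y_k,Z)\to0$. Kernel moves are homeomorphisms, so $Z$
is a Borel function of every $Y_k$.

For $D\ge2$, start from $\rho(X,Z)<2$. At stage $\ell=0,1,2,\dots$, apply
Lemma~\ref{lem:improve} to the current vector with $r=2^{1-\ell}$ and
$\epsilon=2^{-\ell}$. Every vector produced at stage $\ell$ is within $2^{1-\ell}$ of
$Z$, so the whole sequence converges.

For $D=1$, kernel moves are increasing. Hence $Z=\Phi^{-1}(F(X))=g(Y_{k-1})$ for some
continuous nondecreasing $g:\R\to[-\infty,\infty]$. Each $x\mapsto[g(x)]_N$ is a
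staircase, and $[g(Y_{k-1})]_N\to Z$ almost surely. Lemma~\ref{lem:limit} therefore gives
$M_k$ with $\rho(Y_k,Z)<1/k$.

\emph{The flow.} Write $M_k(x)=Q_k^{\top}\Psi_k(Qx)$ with $Q=Q_k$ the frame of $M_k$, and
set $Q_0=\mathbf I$ and $R_k=Q_kQ_{k-1}^{\top}$. By induction, $T_k(X)=Q_kY_k$. It
follows that
\[
  \rho\big(T_k(X),\,Q_kZ\big)=\rho(Y_k,Z)\longrightarrow0 .
\]
Every $Q_kZ$ has law $\Gauss$, so $T_k(X)\xrightarrow{d}\Gauss$.
\end{proof}

\end{document}
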